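# ESTIMATING A GENERIC TEMPLATE AND ITS GAUSSIAN DEFORMATION OF FINITE SMOOTHNESS FROM A SINGLE IMAGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dense deformable template model, a gray level image is an unknown template composed with a hidden Gaussian deformation, plus noise. Motion along the level sets of the template is usually regarded as invisible, and the template is sought from many images. We show that one image suffices when the pixel grid is refined at a fixed noise level, in any dimension $d\ge2$. The template is assumed smooth and generic. The covariance of the deformation is assumed elliptic, of known finite smoothness $\nu>1$, and is otherwise unknown. We estimate consistently the whole deformation and the part of the template that it reaches, up to one affine map, which cannot be removed. When the parameters are known, the posterior law concentrates at the true deformation, and in the plane the optimal pointwise rate with $N$ pixels is exactly $N^{-\nu/(2(\nu+1)^2)}$. Yet for planar Matérn covariances of integer order, there is no disc on which the posterior mode converges uniformly to the true deformation.

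## 1. Introduction

A deformable template describes a population of images by one ideal image and a probability law on deformations. In computational anatomy the template is an atlas, and the deformations are the measurements by which subjects are compared. Allassonnière, Amit and Trouvé [1], building on [3], gave this idea a precise statistical form. The template and the deformation live on the continuum, the image is observed with noise on a grid, and the deformation is Gaussian missing data. In a finite dimensional version they proved that, as the number of images grows, the maximum a posteriori estimator approaches the set of parameters that best fit the law of the data. They left aside the question of what the data determine.

Later work produced convergent algorithms [2], consistency for finite dimensional families of deformations when both the sample size and the resolution grow [6], and inconsistency results for Fréchet means [8]. For dense deformations two obstacles seem to remain at any resolution.

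The first is the aperture problem [12]. An image has one value per pixel and a deformation has $d$, so sliding points along the level sets of the template changes nothing. These motions are treated as a non-identifiable nuisance, for instance in [20]. The second is that the template is unknown, so any change of its coordinates can be compensated by the deformation. A single image could even serve as its own template.

In this paper we show that both obstacles disappear, up to an affine map, if the template is smooth and generic and the deformation has an elliptic covariance of finite smoothness. Such covariances are the Green's functions of the Sobolev metrics used in registration. The smoothness may be arbitrarily high, and no stationarity is needed.

The mechanism is as follows. Let $I$ be the template and $\varphi$ the deformation. The fine scale fluctuations of $I\circ\varphi$ have local variance $(\nabla I^t\,\Sigma\,\nabla I)\circ\varphi$, where $\Sigma$ is a local covariance of the deformation. This is a second image, deformed by the same $\varphi$. It has fluctuations of its own, and iterating gives as many further images as we wish. We show that finitely many of them determine the derivatives of the unknown template in a moving frame, and then the motion of that frame.

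We then consider the E step of [1], that is, the posterior law of the deformation for known parameters. In the plane we find the exact rate at which it locates a point. We also show, for Matérn covariances of integer order, that its approximation by the mode fails in the uniform norm, although the posterior concentrates in that norm.

The closest earlier results concern the opposite situation. Guyon and Perrin [10], Anderes and Stein [5], and Anderes and Chatterjee [4] estimate a smooth deformation of a rough stationary random texture from one image, using quadratic variations (see also [13]). There the law of the texture supplies a reference geometry. Here the template is an unknown deterministic function.

In nonlinear filtering it is known that the quadratic variation of a noiseless observation is an additional observation [14, 7]. Local covariances are used to recover a latent geometry in [18]. We also borrow Cartan's method of moving frames [17] and the dimension counts of generic observability [19]. Our exponent has the same two stage form as the one for volatility estimation under noise [11], and our lower bound is a variant of the van Trees inequality [9].

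Section 2 sets up the model. Section 3 states the consistency theorem and constructs the estimator. Section 4 treats the posterior and its mode. The longer proofs are in the appendices.

## 2. The observation model

Let $d\ge2$ and $D=[-1,1]^d$. Divide $D$ into $m^d$ equal cubic pixels, with set of centers $\Lambda_m$. We observe

$$y(x)=I(\varphi(x))+\sigma\epsilon(x),\quad x\in\Lambda_m,\qquad \varphi=\mathrm{id}-z. \tag{1}$$

The $\epsilon(x)$ are independent $\mathcal N(0,1)$ variables, independent of the random field $z$. We let $m\to\infty$ with $I$, $\sigma$ and the realization of $z$ fixed. The noises for different $m$ may be coupled in any way.

### 2.1. The template model

A *template* is a smooth function $I:\mathbb R^d\to\mathbb R$ that is bounded together with each of its derivatives. For a symmetric positive definite matrix $S$, put

$$[f,g]=\nabla f^t\,S\,\nabla g .$$

Define *words* recursively. The letter $o$ is a word of depth $0$. If $w',w''$ are words of maximal depth $k$, then $[w',w'']$ is a word of depth $k+1$. Substituting $I$ for $o$ in a word $w$ gives a function $f_w(S,\cdot)$ on $\mathbb R^d$. In particular we write

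$$f_0=I,\qquad f_{k+1}=[I,f_k].$$

Let $K=(d+1)^2$. The $K$-jet of a function at a point is its Taylor polynomial of degree $K$ there. We call $I$ *generic* if the following hold.

- **(G1)** Its critical points are isolated.
- **(G2)** For every $S$, the gradients $\nabla f_1,\dots,\nabla f_K$ span $\mathbb R^d$ at every non-critical point of $I$.
- **(G3)** For every nonzero affine vector field $X$, the $K$-jet of $X\cdot\nabla I$ is nonzero at every point.
- **(G4)** If $A$ is an invertible affine map and $I\circ A=I$ on a nonempty open set, then $A=\mathrm{id}$.

**Proposition 1.** *Let $\mathcal P$ be the span of Gaussian kernels of a common width, centered on a regular grid with at least $2K+4$ points per side. For every template $I_b$, the template $I_b+P$ is generic for Lebesgue almost every $P\in\mathcal P$.*

The proof is in Appendix D. With $I_b=0$, it covers almost every template of the form used in [1], on a large enough grid of landmarks.

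### 2.2. The deformation model

Fix $\nu>1$ and let $s=\nu+d/2$. The field $z:D\to\mathbb R^d$ is centered Gaussian, with covariance $\Gamma(x,x')=\mathbb E\,z(x)z(x')^t$. We call $\Gamma$ *elliptic of smoothness $\nu$* if the following hold.

- **(A1)** Its reproducing kernel Hilbert space $V_g$ is $H^s(D,\mathbb R^d)$, with an equivalent norm.
- **(A2)** We have $\Gamma(x,x')=\int e^{i(x-x')\cdot\xi}a(x,\xi)\,d\xi$, where, for all multi-indices $\beta$,
$$|\partial_\xi^\beta a|\le C_\beta(1+|\xi|)^{-2s-|\beta|},\qquad |a-a_0|\le C|\xi|^{-2s-1}.$$
Here $a_0(x,\xi)$ is smooth for $\xi\ne0$, Hermitian positive definite, and homogeneous of degree $-2s$ in $\xi$.

The basic example is the Matérn covariance, with $a=(2\pi)^{-d}(1+|\xi|^2)^{-s}\mathrm{Id}$. The class is stable under multiplication of $z$ by a smooth invertible matrix field. It is also stable under addition of an independent centered Gaussian field with any smooth covariance, such as the finite dimensional field of [1].

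Fix a non-integer $\alpha$ with

$$\max\Big(1,\ \nu-\frac1{\nu+1}\Big)<\alpha<\nu .$$

By (A1), the Sobolev embedding and the theorems of Kolmogorov and Fernique, $\|z\|_{C^\alpha(D)}$ has moments of all orders.

Fix an integer $M\ge2s+d$ and real smooth functions $\kappa,\psi$ with compact support in the unit ball. We require that $\psi\neq0$, and that the measures $\kappa\,du-\delta_0$ and $\psi\,du$ annihilate polynomials of degree less than $M$. For $x\in D_h=[-1+h,1-h]^d$, write

$$U_h(x)=\int\kappa(u)U(x+hu)\,du,\qquad \Delta_hU(x)=h^{-\nu}\int\psi(u)U(x+hu)\,du. \tag{2}$$

The *local covariance* of the deformation is

$$\Sigma(x)=\int a_0(x,\eta)\,|\hat\psi(\eta)|^2\,d\eta,\qquad \hat\psi(\eta)=\int e^{-iu\cdot\eta}\psi(u)\,du . \tag{3}$$

It is smooth and positive definite. It is real, being the limit of the covariance matrix of $\Delta_hz(x)$ (Lemma 1).

### 2.3. The affine ambiguity

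Let $A$ be an invertible affine map with linear part $L$. Then $I\circ\varphi=(I\circ A^{-1})\circ(A\varphi)$, and

$$A\varphi=\mathrm{id}-Lz+(A-\mathrm{id}).$$

The last term lies in $H^s(D,\mathbb R^d)$. By the Cameron–Martin theorem, the parameters $(I,\Gamma)$ and $(I\circ A^{-1},L\Gamma L^t)$ give mutually absolutely continuous laws to the noiseless continuous image. No procedure based on one image can therefore separate them consistently.

## 3. Estimation

### 3.1. Consistency

Let $\Omega$ be the set of interior points $x$ of $D$ with $\nabla I(\varphi(x))\ne0$. For a generic template it almost surely omits only countably many interior points (Lemma 4).

**Theorem 1 (Consistency from one image).** *Let $d\ge2$ and $\nu>1$. There are estimators $(\hat I_m,\hat\varphi_m,\hat\Sigma_m)$ and a number $\gamma>0$, depending only on $d$ and $\nu$, with the following property.*

*Let $I$ be generic, let $\Gamma$ be elliptic of smoothness $\nu$, and let $\sigma\ge0$. Almost surely there are affine maps $A_m$, with linear parts $L_m$, bounded together with their inverses, such that*

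$$|A_m\hat\varphi_m-\varphi|+\big|(\hat I_m\circ A_m^{-1}-I)\circ\varphi\big|+|L_m\hat\Sigma_mL_m^t-\Sigma|\longrightarrow0$$

*uniformly on $D$. This quantity is $O(m^{-\gamma})$ uniformly on each compact subset of $\Omega$.*

The proof is in Appendix A. Since the conclusion is almost sure, it persists if $\varphi$ is conditioned to be a diffeomorphism onto its image, an event of positive probability.

### 3.2. The estimator

The additional images described in the introduction are

$$U_w(x)=f_w(\Sigma(x),\varphi(x)). \tag{4}$$

We estimate them recursively, at the increasingly coarse scales

$$h_0=1/m,\qquad h_{k+1}=h_k^{1/(3\nu+1)} .$$

Divide $D$ into $\lfloor\sqrt m\rfloor^d$ equal cubes, and let $\hat U_o$ be the average of the observations on each cube. For $w=[w',w'']$ of depth $k$, put $h=h_k$ and divide $D_h$ into $\lfloor h^{-1/2}\rfloor^d$ equal cubes. With $Q(x)$ a cube nearest to $x\in D$, set

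$$\hat U_w(x)=\frac1{|Q(x)|}\int_{Q(x)}\Delta_h\hat U_{w'}\;\Delta_h\hat U_{w''} . \tag{5}$$

We use only the finite set $\mathcal W$ of words given by Lemma 5. Choose $q$ so that the $f_w$, $w\in\mathcal W$, involve derivatives of the template of order at most $q-2$.

A *configuration* is a triple $\tilde c=(\tilde I,\tilde\varphi,\tilde\Sigma)$, made of a template, a map $D\to\mathbb R^d$ and a field of positive definite matrices, for which

$$|\tilde c|=\|\tilde I\|_{C^q(\mathbb R^d)}+\|\tilde\varphi\|_{C^\alpha(D)}+\|\tilde\Sigma\|_{C^2(D)}+\|\tilde\Sigma^{-1}\|_\infty<\infty .$$

It defines functions $U_w^{\tilde c}$ as in (4). Put

$$\operatorname{dist}(\tilde c,c)=\max_{w\in\mathcal W}\|U_w^{\tilde c}-U_w^c\|_\infty .$$

Since $C(D)$ is separable, there is a countable list of configurations containing a dist-dense subset of $\{|\tilde c|\le R\}$ for every integer $R$. Let $\lambda_m=h_k^{1/3}$, where $k$ is the maximal depth in $\mathcal W$. The estimator is the first element of the list that minimizes

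$$\max_{w\in\mathcal W}\|U_w^{\tilde c}-\hat U_w\|_\infty+\lambda_m|\tilde c| \tag{6}$$

over the list, up to an error $\lambda_m$.

### 3.3. A known template, or several images

**Corollary 1.** *Make the assumptions of Theorem 1.*

*(i) If $I$ is known, there is an estimator with $\|\hat\varphi_m-\varphi\|_\infty\to0$ almost surely.*

*(ii) Let $I$ be unknown, fix $n$ and $b<1$, and observe $n$ independent images. There are estimators such that, almost surely on the event $\max_i\|z_i\|_\infty\le b$, one sequence of affine maps gives $\|A_m\hat\varphi_{m,i}-\varphi_i\|_\infty\to0$ for all $i$.*

*Proof.* The proof of Theorem 1 applies when (6) is minimized over any class of configurations that contains the true one.

(i) Impose $\tilde I=I$. Every limit point $A$ of $(A_m)$ satisfies $I\circ A^{-1}=I$ on $\varphi(D)$, which has nonempty interior by Lemma 4. By (G4), $A_m\to\mathrm{id}$.

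(ii) Minimize the sum of the $n$ criteria over tuples with a common template and $\|\tilde\varphi_i-\mathrm{id}\|_\infty\le b$. This gives maps $A_{m,i}$. Along any subsequence we may assume that $A_{m,i}\to A_i$ and that $\hat I_m\to I_*$ locally uniformly. Then $I_*=I\circ A_i$ on the range of $A_i^{-1}\varphi_i$. This map is within $b$ of the identity, so by Brouwer's theorem its range contains the ball of radius $1-b$ about $0$. By (G4) all the $A_i$ coincide. Hence $A_{m,i}-A_{m,1}\to0$. □

On the event in (ii), the centered empirical covariance of the true deformations, including its components along level sets, is thus recovered up to a single linear map.

## 4. The E step

In this section $I$, $\Gamma$ and $\sigma>0$ are known, $I$ is generic, and $\Gamma$ is elliptic of smoothness $\nu$. Let $\varphi^*_m$ be drawn from the posterior law of $\varphi$ given $y$. The pairs $(\varphi_m^*,y)$ and $(\varphi,y)$ have the same law. Corollary 1(i) and the triangle inequality therefore give

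$$\|\varphi_m^*-\varphi\|_\infty\to0\quad\text{in probability.} \tag{7}$$

### 4.1. The optimal rate in the plane

**Theorem 2 (Exact rate).** *Let $d=2$, let $x_0$ be an interior point of $D$, and put $r_m=m^{-\nu/(\nu+1)^2}$.*

*(i) There is an estimator of $\varphi(x_0)$ with error $O_{\mathbb P}(r_m)$. Also $|\varphi_m^*(x_0)-\varphi(x_0)|=O_{\mathbb P}(r_m)$.*

*(ii) With the supremum taken over all measurable functions $\tilde X$ of the image,*

$$\lim_{t\to0}\ \limsup_{m\to\infty}\ \sup_{\tilde X}\ \mathbb P\big(|\tilde X-\varphi(x_0)|\le t\,r_m\big)=0 .$$

The proof is in Appendix B. It also shows that $I(\varphi(x_0))$, which fixes the position across the level lines, is estimated at the faster rate $m^{-\nu/(\nu+1)}$. The aperture problem costs a factor $\nu+1$ in the exponent.

### 4.2. The approximation with modes

Let $d=2$, let $\nu\ge2$ be an integer, and let $\Gamma$ be the Matérn covariance. Then $s=\nu+1$, and $V_g$ is the restriction to $D$ of $H^s(\mathbb R^2,\mathbb R^2)$ with the norm

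$$\|v\|^2=\sum_{k=0}^s\binom sk\int_{\mathbb R^2}|\nabla^kv|^2 .$$

Template matching minimizes

$$\|v\|^2+\mathcal S_m\big(I\circ(\mathrm{id}-v)\big). \tag{8}$$

The posterior mode corresponds to $\mathcal S_m(U)=\sigma^{-2}\sum_{x\in\Lambda_m}(y(x)-U(x))^2$. We allow any real functional $\mathcal S_m$, depending on the data in any way. This includes every similarity measure and every positive weight on the penalty.

**Theorem 3 (Inconsistency of the mode).** *In this setting, let $\hat z_m$ be any minimizers of (8). Almost surely, for every disc $B\subset D$,*

$$\liminf_{m\to\infty}\ \sup_B|\hat z_m-z|>0 .$$

The proof is in Appendix C. In view of (7), concentration of the posterior does not justify replacing it by its mode.

## 5. Discussion

For generic smooth templates and elliptic covariances of finite smoothness, the missing data of the deformable template model can be recovered at high resolution, up to an affine map. The information lies in the local variance of the image. The posterior uses it, while in the setting of Theorem 3 no choice of matching term does.

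The results are asymptotic. The exponent $\gamma$ given by our proof is very small, and (6) is not offered as a practical algorithm. The argument needs the deformation to be rougher than both the template and the local covariance. It does not cover a Gaussian kernel for the deformations, or a fixed finite number of geometric landmarks. The optimal rates for $d\ge3$ and for an unknown template remain open, as does the extension to deformations generated by flows.

## Appendix A. Proof of the consistency theorem

Lemmas 1 to 3 show that the functions $U_w$ can be estimated. Lemmas 4 to 6 show that they determine the configuration in a stable way. In pathwise statements, the constants in $O(\cdot)$ may depend on the realization.

**Lemma 1.** *For $x,x'\in D_h$,*

$$|\mathbb E\,\Delta_hz(x)\Delta_hz(x)^t-\Sigma(x)|\le Ch,\qquad |\mathbb E\,\Delta_hz(x)\Delta_hz(x')^t|\le C\Big(1+\frac{|x-x'|}h\Big)^{-d}. \tag{9}$$

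*Proof.* Let $a_h(x,\eta)=h^{-2s}a(x,\eta/h)$. By (A2),

$$\mathbb E\,\Delta_hz(x)\Delta_hz(x')^t=\int\psi(u)\int e^{i(u+(x-x')/h)\cdot\eta}\,a_h(x+hu,\eta)\,\hat\psi(\eta)\,d\eta\,du .$$

The Schwartz function $\hat\psi$ vanishes to order $M$ at $0$. The first bound therefore follows from

$$|a_h(x+hu,\eta)-a_0(x,\eta)|\le Ch\,(|\eta|^{-2s-1}+|\eta|^{-2s}).$$

Moreover $|\partial_\eta^\beta a_h|\le C|\eta|^{-2s-|\beta|}$. So the $\eta$-derivatives of $a_h\hat\psi$ of order at most $d$ are bounded in $L^1$, uniformly in $h$. Integration by parts gives the second bound. □

Let $\xi$ be any centered Gaussian vector field whose covariance obeys the second bound in (9), and put $Z=\xi\xi^t-\mathbb E\,\xi\xi^t$. By Wick's formula, the covariances of the entries of $Z$ are at most $C(1+|x-x'|/h)^{-2d}$. For a measurable set $Q$ and a deterministic function $g$ with $|g|\le1$, it follows that

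$$\mathbb E\Big|\frac1{|Q|}\int_Qg\,Z\Big|^2\le C\,\frac{h^d}{|Q|}. \tag{10}$$

**Lemma 2.** *Let $\varphi\in C^\alpha(D)$ and let $f(x,p)$ be smooth on $D\times\mathbb R^d$. Let $\mu$ be a finite signed measure on the unit ball that annihilates polynomials of degree less than $M$. Then, uniformly in $x\in D_h$,*

$$\int f(x+hu,\varphi(x+hu))\,\mu(du)=\nabla_pf(x,\varphi(x))\cdot\int\varphi(x+hu)\,\mu(du)+O(h^{\alpha+1}).$$

*Proof.* Let $P$ be the Taylor polynomial of $\varphi$ at $x$ of degree $\lfloor\alpha\rfloor$. For $|x'-x|\le h$ we have $\varphi(x')-P(x')=O(h^\alpha)$, and both points are within $O(h)$ of $\varphi(x)$. Thus

$$f(x',\varphi(x'))=f(x',P(x'))+\nabla_pf(x,\varphi(x))\cdot(\varphi-P)(x')+O(h^{\alpha+1}).$$

Put $x'=x+hu$ and integrate. The first term is smooth in $x'$, uniformly in $x$, and contributes $O(h^M)$. The measure $\mu$ annihilates $P$. □

**Lemma 3.** *If $w$ has depth $k$, then $\|\hat U_w-U_w\|_\infty=O(h_k^{1/3})$ almost surely.*

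*Proof.* For $k=0$ the bias is $O(m^{-1/2})$, since $I\circ\varphi$ is Lipschitz. Each cube contains at least $cm$ pixel centers. By the Gaussian tail bound and the Borel–Cantelli lemma, the averaged noise is uniformly $O(\sqrt{\log m/m})$.

Let $k\ge1$, $h=h_k$ and $\xi=\Delta_h\varphi=-\Delta_hz$. By (10), the average of $Z$ over a cube of the partition has $L^2$ norm $O(h^{1/2})$. It lies in the second Wiener chaos, so all its $L^p$ norms are $O(h^{1/2})$ as well. The probability that it exceeds $h^{1/3}$ is therefore smaller than any power of $1/m$. A union bound, the Borel–Cantelli lemma and (9) give, almost surely,

$$\sup_{x\in D}\Big|\frac1{|Q(x)|}\int_{Q(x)}\xi\xi^t-\Sigma(x)\Big|=O(h^{1/3}). \tag{11}$$

Write $w=[w',w'']$. By induction, $\hat U_{w'}-U_{w'}=O(h_{k-1}^{1/3})=O(h^{\nu+1/3})$. Apply Lemma 2 to $f(x,p)=f_{w'}(\Sigma(x),p)$, and note that $\alpha+1-\nu>1/2$. For $x'\in Q(x)$ we have $|x'-x|=O(h^{1/2})$, and so

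$$\Delta_h\hat U_{w'}(x')=\nabla_p f_{w'}(\Sigma(x),\varphi(x))\cdot\xi(x')+O\big(h^{1/3}(1+|\xi(x')|)\big).$$

The same holds for $w''$. Multiply the two expressions, average over $Q(x)$, and use (11). □

**Lemma 4.** *Almost surely $\varphi(D)$ has nonempty interior, and $\Omega$ omits only countably many interior points of $D$. In particular $\Omega$ is open, connected and dense in $D$.*

*Proof.* By (A1), $\nabla\varphi(0)$ is a nondegenerate Gaussian matrix, so it is almost surely invertible. This proves the first claim.

Fix $p\in\mathbb R^d$. By Sard's theorem, for each realization $p$ is a regular value of $\varphi+b$ for almost every $b\in\mathbb R^d$. Constants belong to $V_g$, so $\varphi+b$ and $\varphi$ have equivalent laws. By Fubini's theorem, $p$ is almost surely a regular value of $\varphi$, and its preimage is then countable. Apply this to the countably many critical points of $I$. Removing a countable set cannot disconnect an open cube of dimension $d\ge2$. □

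**Lemma 5.** *There is a finite set $\mathcal W$ of words, depending only on $d$, with the following property. Let $g_1,\dots,g_d$ be chosen among $f_1,\dots,f_K$, and put $e_i=S\nabla g_i$ and $G=([g_i,g_j])_{ij}$. Wherever $G$ is invertible, each quantity*

$$\nabla^kI(e_{i_1},\dots,e_{i_k}),\qquad 0\le k\le K+1,$$

*is a polynomial in $1/\det G$ and the $f_w$, $w\in\mathcal W$. The polynomial does not depend on $I$, on $S$ or on the point.*

*Proof.* Call a function *admissible* if it is such a polynomial in $1/\det G$ and finitely many $f_w$. The derivative of a function $F$ along $e_i$ is $[g_i,F]$. By the Leibniz rule, this operation preserves admissibility.

Expanding the brackets gives

$$2\nabla^2g_j(e_i,e_r)=[g_i,[g_j,g_r]]+[g_r,[g_i,g_j]]-[g_j,[g_i,g_r]] .$$

Write the derivative of $e_j$ along $e_i$ as $\sum_lc_{ij}^le_l$. Its scalar product with $\nabla g_r$ gives $\sum_lc_{ij}^lG_{lr}=\nabla^2g_j(e_i,e_r)$. Hence the $c_{ij}^l$ are admissible. Finally,

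$$\nabla^{k+1}I(e_i,e_{i_1},\dots,e_{i_k})=\big[g_i,\nabla^kI(e_{i_1},\dots,e_{i_k})\big]-\sum_{r=1}^k\sum_lc_{i\,i_r}^l\nabla^kI(e_{i_1},\dots,e_l,\dots,e_{i_k}),$$

where $e_l$ stands in position $r$. Induction on $k$ shows that all the required quantities are admissible, and there are finitely many of them. □

We include in $\mathcal W$ the letter $o$ and the words giving $[f_i,f_j]$ for $1\le i,j\le K$. In the next lemma, the competing templates $I_m$ need not be generic.

**Lemma 6.** *Let $c=(I,\varphi,\Sigma)$ be a configuration with $I$ generic and $\Omega$ connected and dense. Let $c_m=(I_m,\varphi_m,\Sigma_m)$ satisfy $|c_m|=O(1)$ and $\operatorname{dist}(c_m,c)=O(\lambda_m)$. Put $\eta_m=\lambda_m^{1-1/\min(\alpha,2)}$.*

*Then there are affine maps $A_m$, with linear parts $L_m$, bounded together with their inverses, such that*

$$|A_m\varphi_m-\varphi|+|L_m\Sigma_mL_m^t-\Sigma|$$

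*tends to $0$ uniformly on $D$ and is $O(\eta_m)$ on compact subsets of $\Omega$.*

*Proof.* The functions $U_w^{c_m}$, $w\in\mathcal W$, are bounded in $C^{\min(\alpha,2)}(D)$. By interpolation,

$$\|U_w^{c_m}-U_w^c\|_{C^1(D)}=O(\eta_m).$$

*The moving frame.* By (G2), each point of $\Omega$ is the center of a closed ball $B\subset\Omega$ on which one choice of $g_1,\dots,g_d$ makes $G$ invertible. Here everything is evaluated at $S=\Sigma(x)$ and at the point $\varphi(x)$. Let $E(x)$ be the matrix with columns $e_i$, so that $G=E^t\Sigma^{-1}E$.

Define $E_m,G_m$ from $c_m$ with the same choice of words. For large $m$ the matrices $G_m^{-1}$, $E_m$ and $E_m^{-1}=G_m^{-1}E_m^t\Sigma_m^{-1}$ are bounded on $B$.

Consider the template as seen from the frame,

$$\pi_x(v)=I(\varphi(x)+E(x)v),\qquad v\in\mathbb R^d,$$

and its analogue for $c_m$. By Lemma 5, their Taylor coefficients at $v=0$ of order at most $K+1$ differ by $O(\eta_m)$ in $C^1(B)$, as functions of $x$.

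*The motion of the frame.* Differentiating in $x_j$ gives

$$\partial_{x_j}\pi_x(v)=\nabla_v\pi_x(v)\cdot(b_j+N_jv),\qquad b_j=E^{-1}\partial_j\varphi,\quad N_j=E^{-1}\partial_jE .$$

Take $K$-jets at $v=0$. This gives a linear system for $(b_j,N_j)$. Its matrix is formed from the Taylor coefficients above, and its other side from their $x_j$-derivatives.

By (G3) the matrix is injective, uniformly on the compact set $B$. The quantities $(b_{m,j},N_{m,j})$ of $c_m$ solve a system whose data differ by $O(\eta_m)$. They are therefore within $O(\eta_m)$ of $(b_j,N_j)$. The matrix field $H_m=EE_m^{-1}$ thus satisfies, on $B$,

$$\begin{aligned}
\partial_jH_m&=E(N_j-N_{m,j})E_m^{-1}=O(\eta_m),\\
\partial_j\varphi-H_m\partial_j\varphi_m&=E(b_j-b_{m,j})=O(\eta_m),\\
\Sigma-H_m\Sigma_mH_m^t&=E(G^{-1}-G_m^{-1})E^t=O(\eta_m).
\end{aligned} \tag{12}$$

*Gluing.* For $1\le k\le K$ we have $\Sigma\nabla f_k=EG^{-1}([g_i,f_k])_i$, and likewise for $c_m$. So $H_m$ maps each of these $K$ vectors of $c_m$ to the corresponding vector of $c$, up to $O(\eta_m)$. It follows that the fields $H_m$ attached to two balls differ by $O(\eta_m)$ on their intersection.

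Fix one ball, with center $x_0$. Let $A_m$ have linear part $L_m=H_m(x_0)$ and send $\varphi_m(x_0)$ to $\varphi(x_0)$. These maps and their inverses are bounded.

Every compact subset of $\Omega$ lies in a finite connected union of our balls that includes the fixed one. On this union the first line of (12) gives $H_m=L_m+O(\eta_m)$. The other two lines then give the stated rate. Uniform convergence on $D$ follows because the functions involved are uniformly Lipschitz and $\Omega$ is dense. □

*Proof of Theorem 1.* Let $c$ be the true configuration and $\hat c_m$ the estimator. The list contains configurations of size at most $|c|+1$ that are arbitrarily close to $c$. By Lemma 3, the infimum of (6) is almost surely $O(\lambda_m)$. Hence $|\hat c_m|=O(1)$ and $\operatorname{dist}(\hat c_m,c)=O(\lambda_m)$.

Lemmas 4 and 6 give the assertions about $\hat\varphi_m$ and $\hat\Sigma_m$, since $\eta_m$ is a negative power of $m$. The functions $\hat I_m\circ A_m^{-1}$ are uniformly Lipschitz, and

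$$(\hat I_m\circ A_m^{-1})(A_m\hat\varphi_m)=U_o^{\hat c_m}=I\circ\varphi+O(\lambda_m).$$

Thus $|(\hat I_m\circ A_m^{-1}-I)\circ\varphi|=O(|A_m\hat\varphi_m-\varphi|+\lambda_m)$. □

## Appendix B. Proof of the exact rate

Here $d=2$ and $s=\nu+1$. We use the two scales

$$h=m^{-1/(\nu+1)},\qquad\ell=h^{1/(\nu+1)},\qquad\text{so that}\quad r_m=\ell^\nu=h/\ell=h^{\nu/(\nu+1)} .$$

By (A1), the variance of a linear functional of $z$ is at most a constant times its squared $H^{-s}$ norm. Plancherel's formula then gives, for $x\in D_t$ and integers $k>\nu$,

$$\mathbb E|\varphi_t(x)-\varphi(x)|^2\le Ct^{2\nu},\qquad \mathbb E|\nabla^kz_t(x)|^2\le Ct^{2(\nu-k)} . \tag{13}$$

**Lemma 7.** *Let $I$ be generic, and fix $S$ and $x\in D$. Almost surely the function $J=\det(\nabla f_0,\nabla f_1)$ does not vanish at $\varphi(x)$.*

*Proof.* Since $\varphi(x)$ has a density, it suffices to show that $\{J=0\}$ is a null set. All derivatives of $J$ vanish almost everywhere on this set. If it had positive measure, $J$ would vanish to infinite order at some non-critical point $p$.

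Write $\equiv$ for equality to infinite order at $p$. Using $I$ as one of two local coordinates, we get $f_1\equiv g_1(I)$ for a smooth function $g_1$ of one variable. If $f_k\equiv g_k(I)$, then $f_{k+1}\equiv(g_k'g_1)(I)$. So all the $\nabla f_k(p)$ are parallel to $\nabla I(p)$, contrary to (G2). □

*Proof of Theorem 2(i).* Put $X=\varphi(x_0)$. Extend $y$ and $\epsilon$ to functions $\bar y,\bar\epsilon$ that are constant on each pixel. Then

$$\bar y=I\circ\varphi+\sigma\bar\epsilon+O(h^{\nu+1}).$$

The variance of $\bar\epsilon_h(x_0)$ is $O((mh)^{-2})=O(h^{2\nu})$. Lemma 2 with $\mu=\kappa\,du-\delta_0$, together with (13), gives

$$\hat Y:=\bar y_h(x_0)=I(X)+O_{\mathbb P}(h^\nu).$$

The Gaussian field $\zeta=\sigma\Delta_h\bar\epsilon$ has a known and bounded variance. Its values at distance more than $5h$ are independent. Hence (10) applies to $\xi=(\Delta_h\varphi,\zeta)$. Define

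$$\hat Y'=\big((\Delta_h\bar y)^2-\mathbb E\zeta^2\big)_\ell(x_0).$$

Let $V=(\nabla I\circ\varphi,1)$. By Lemma 2 and the choice of $\alpha$, we have $\Delta_h\bar y=V\cdot\xi+O(r_m)$. With (9) this gives

$$(\Delta_h\bar y)^2-\mathbb E\zeta^2=f_1(\Sigma,\varphi)+V^tZV+O\big(r_m(1+|\xi|)\big).$$

Smooth this identity at scale $\ell$. The last term contributes $O_{\mathbb P}(r_m)$. By Lemma 2 and (13), the first contributes $f_1(\Sigma(x_0),X)+O_{\mathbb P}(\ell^\nu)$.

In the middle term $V$ and $Z$ are dependent. Expand $u\mapsto\kappa(u)(VV^t)(x_0+\ell u)$ in a Fourier series on $[-\pi,\pi]^2$, with coefficients $b_n$. This function is bounded in $C^\alpha$, uniformly in $m$. So for $1<\beta<\alpha$,

$$\sum_{n\in\mathbb Z^2}(1+|n|)^{2\beta}|b_n|^2=O(1).$$

By (10), the variables $Z_n=\int_{|u|\le1}e^{in\cdot u}Z(x_0+\ell u)\,du$ satisfy $\mathbb E|Z_n|^2\le Cr_m^2$. Since $\sum_n(1+|n|)^{-2\beta}<\infty$, the Cauchy–Schwarz inequality bounds the contribution of the middle term by $\sum_n|b_n||Z_n|=O_{\mathbb P}(r_m)$.

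We have shown that $(\hat Y,\hat Y')=\Psi(X)+O_{\mathbb P}(r_m)$, where $\Psi=(f_0,f_1)$ with $S=\Sigma(x_0)$. By Lemma 7, $\Psi$ is almost surely a diffeomorphism near $X$.

Take as estimator a solution of $\Psi(p)=(\hat Y,\hat Y')$ nearest to the consistent estimate $\hat\varphi_m(x_0)$ of Corollary 1(i), or that estimate itself if there is no solution. With probability tending to one this is the unique solution near $X$, and its error is $O_{\mathbb P}(r_m)$. The claim about $\varphi_m^*$ follows as in (7). □

For the lower bound we move the deformation along the level lines. A field tangent to them at $\varphi(x)$ would be as rough as $\varphi$, and so too rough to lie in $V_g$. We therefore use the tangent at the smoothed position $\varphi_h(x)$.

Let $T$ be a smooth vector field, bounded with each of its derivatives, such that $T\cdot\nabla I=0$. Let $\chi$ be smooth, with compact support in the unit disc and $\chi(0)=1$. Put

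$$\chi^\ell(x)=\chi\Big(\frac{x-x_0}\ell\Big),\qquad u=\chi^\ell\,T(\varphi_h).$$

The map $\varphi\mapsto u$ is continuously differentiable from $C(D,\mathbb R^2)$ to $V_g$, with bounded derivative. Its Malliavin derivative is the operator $\mathfrak Du:v\mapsto\chi^\ell\,T'(\varphi_h)v_h$ on $V_g$, where $T'$ is the Jacobian matrix.

**Lemma 8.** *We have*

$$\mathbb E\|u\|_{V_g}^2+\mathbb E\|\mathfrak Du\|_{HS}^2+\mathbb E\sum_{x\in\Lambda_m}\big(\nabla I(\varphi(x))\cdot u(x)\big)^2\le Cr_m^{-2}.$$

*Proof.* Since $T\cdot\nabla I=0$, we have $|\nabla I(\varphi)\cdot T(\varphi_h)|\le C|\varphi-\varphi_h|$. By (13), the third term is at most $Cm^2\ell^2h^{2\nu}=Cr_m^{-2}$.

The first term is $\mathbb E\|\chi^\ell g\|^2_{V_g}$ with $g=T(\varphi_h)$. The second has the same form with $g=T'(\varphi_h)z'_h$, where $z'$ is an independent copy of $z$. In both cases $\mathbb E|g(x)|^2\le C$, and we claim that

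$$\mathbb E|\nabla^kg(x)|^2\le Ch^{2(\nu-k)}\qquad\text{for integers }k>\nu. \tag{14}$$

By the chain rule, $\nabla^kg$ is a sum of products of derivatives of $(\varphi_h,z_h')$, of orders $k_i\ge1$ with sum $k$. The coefficients are bounded by $C(1+|z_h'|)$. Products with one factor obey (14), by (13) and the equivalence of Gaussian moments. In the other products, bound each factor by

$$C(\|\varphi\|_{C^\alpha}+\|z'\|_{C^\alpha})\,h^{-(k_i-\alpha)_+}.$$

With at least two factors, $\sum_i(k_i-\alpha)_+\le(k-1-\alpha)_+\le k-\nu$. This proves (14).

Let $B$ be the disc of radius $\ell$ about $x_0$, and let $j=\lfloor s\rfloor>\nu$. On the unit disc, the $H^s$ norm is equivalent to the sum of the $L^2$ norm and the top order seminorm $|\cdot|_s$. Rescaling gives

$$\|\chi^\ell g\|_{H^s}^2\le C\big(\ell^{-2s}\|g\|^2_{L^2(B)}+|g|_{s,B}^2\big).$$

Moreover

$$|g|^2_{s,B}\le C\sum_{k=j}^{j+1}h^{2(k-s)}\|\nabla^kg\|^2_{L^2(B)} .$$

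This is trivial for integer $s$. Otherwise it follows by splitting the Gagliardo double integral at distance $h$. With (14) we obtain

$$\mathbb E\|\chi^\ell g\|_{H^s}^2\le C(\ell^{-2\nu}+\ell^2h^{-2})\le Cr_m^{-2},$$

and (A1) completes the proof. □

*Proof of Theorem 2(ii).* We use Gaussian integration by parts [16, Section 1.3]. For a Malliavin differentiable variable $\Phi$ and field $u$, square integrable together with their derivatives, it states that

$$\mathbb E\langle\mathfrak D\Phi,u\rangle_{V_g}=\mathbb E[\Phi\,\delta(u)],\qquad \mathbb E\,\delta(u)^2\le\mathbb E\|u\|_{V_g}^2+\mathbb E\|\mathfrak Du\|^2_{HS},$$

where $\delta$ is the divergence operator.

Let $\tau=(\partial_2I,-\partial_1I)$ and $T=\tau_1\tau$, so that $T_1=(\partial_2I)^2\ge0$. Given an estimator $\tilde X$ and $t>0$, put

$$W=\frac{X_1-\tilde X_1(y)}{t\,r_m},\qquad\Phi=\mathbb E[\arctan W\mid\varphi].$$

Written as an integral against the Gaussian density of $y$ given $\varphi$, $\Phi$ is a bounded smooth function of finitely many values of $\varphi$, with bounded gradient. Differentiating under the integral gives

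$$\mathbb E\langle\mathfrak D\Phi,u\rangle_{V_g}=\frac1{t\,r_m}\,\mathbb E\frac{T_1(\varphi_h(x_0))}{1+W^2}+\frac1\sigma\,\mathbb E\Big[\arctan W\sum_{x\in\Lambda_m}\epsilon(x)\,\nabla I(\varphi(x))\cdot u(x)\Big].$$

By Lemma 8, the left side and the last term are at most $C/r_m$ in absolute value, with $C$ independent of $\tilde X$ and $t$. Using (13) to replace $\varphi_h(x_0)$ by $X$, we get

$$\mathbb E\big[(\partial_2I(X))^2\,\mathbf 1_{|\tilde X-X|\le tr_m}\big]\le C(t+h^\nu).$$

The choice $T=\tau_2\tau$, with the second coordinate, gives the same bound for $\partial_1I$. Hence for every $b>0$,

$$\mathbb P(|\tilde X-X|\le tr_m)\le\mathbb P(|\nabla I(X)|^2\le b)+C(t+h^\nu)/b .$$

Let $m\to\infty$, then $t\to0$, then $b\to0$. The result follows because $\nabla I(X)\ne0$ almost surely. □

## Appendix C. Proof of the inconsistency of the mode

We construct a flow that preserves the template and is locally expanding. Stationarity under this flow will force a uniform limit of minimizers to be smoother than $\varphi$.

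Work on the almost sure event on which (11) holds, and on which the conclusion of Lemma 7 with $S=\mathrm{Id}$ holds at all rational points. Suppose that a subsequence of $\hat\varphi_m=\mathrm{id}-\hat z_m$ converges to $\varphi$ uniformly on a disc. Choose a rational point $x_0$ inside it, and put $p_0=\varphi(x_0)$.

*An expanding tangent field.* Let $\tau=(\partial_2I,-\partial_1I)$. Differentiating $\tau\cdot\nabla I=0$ along $\nabla I$ gives

$$\nabla I^t\,\tau'\,\nabla I=-\tfrac12\,\tau\cdot\nabla|\nabla I|^2,$$

which is nonzero at $p_0$ by Lemma 7. For $T=\rho\tau$, with $\rho$ smooth and compactly supported,

$$v^tT'v=\rho\,v^t\tau'v+(v\cdot\tau)(v\cdot\nabla\rho).$$

Choose $\rho(p_0)$ so that, at $p_0$, the quadratic form $2|v|^2-\rho\,v^t\tau'v$ vanishes on the line $v\cdot\tau=0$. This form is then divisible by $v\cdot\tau$, so we can choose $\nabla\rho(p_0)$ to obtain $v^tT'(p_0)v=2|v|^2$. For all small $\omega\in(0,1)$, it follows that

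$$v^tT'(p)v\ge|v|^2\qquad\text{whenever }|p-p_0|\le\omega. \tag{15}$$

Let $\Theta_t$ be the flow of $T$, which preserves $I$. For a smooth compactly supported function $\chi$, the maps $x\mapsto\Theta_{t\chi(x)}(\hat\varphi_m(x))$ all give the same matching term in (8). Their displacement fields form a differentiable curve in $H^s$, because $s>d/2$. Minimality at $t=0$ gives

$$\langle\hat z_m,\chi\,T(\hat\varphi_m)\rangle=0 \tag{16}$$

for the scalar product associated with $\|\cdot\|$.

*A local energy bound.* Let $B_r$ be the disc of radius $r$ about $x_0$. Given $\omega$, choose $R\le1$ so that $g=\hat\varphi_m-p_0$ satisfies $|g|\le\omega$ on $B_R$ for all large $m$ in the subsequence. Below, $C_0$ depends only on $s$ and $T$, while $C$ may also depend on $R$ and $p_0$. Neither depends on $m$.

For $R/2\le r<r'\le R$, put

$$e(r)=\|\nabla^sg\|_{L^2(B_r)},\qquad F=e(r')+R^{1-s}\ge1 .$$

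The Gagliardo–Nirenberg inequality [15] on the unit disc reads

$$\|\nabla^kg\|_{L^{2s/k}}\le C_0\|g\|_\infty^{1-k/s}\big(\|\nabla^sg\|_{L^2}+\|g\|_\infty\big)^{k/s},\qquad 1\le k\le s.$$

After rescaling it gives $\|\nabla^kg\|_{L^{2s/k}(B_{r'})}\le C_0\,\omega^{1-k/s}F^{k/s}$. The chain rule and Hölder's inequality then yield, on $B_{r'}$,

$$\|\nabla^k(T\circ\hat\varphi_m)\|_{L^{2s/k}}\le C_0F^{k/s},\qquad \|\nabla^s(T\circ\hat\varphi_m)-T'(\hat\varphi_m)\nabla^sg\|_{L^2}\le C_0\,\omega F .$$

The factor $\omega$ appears because every term of the last difference contains at least two derivatives of $g$ as factors.

In (16) take $0\le\chi\le1$, equal to $1$ on $B_r$, supported in $B_{r'}$, with $|\nabla^k\chi|\le C(r'-r)^{-k}$. Since $\nabla^s\hat z_m=-\nabla^sg$, the leading term is, up to sign,

$$\int\chi\,\nabla^sg\cdot T'(\hat\varphi_m)\nabla^sg\ \ge\ e(r)^2,$$

by (15). The preceding estimates bound all the other terms, and give

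$$e(r)^2\le C_0\,\omega F^2+C(r'-r)^{-s}F^{2-1/s}.$$

We may suppose that $\omega$ was chosen with $C_0\omega\le1/8$. Young's inequality then gives

$$e(r)^2\le\tfrac12\,e(r')^2+C(r'-r)^{-2s^2}.$$

Iterate along the radii $R-\beta^iR/2$, $i\ge0$, where $\beta<1$ and $\beta^{2s^2}>1/2$. Since $e(R)$ is finite for each $m$, we obtain $e(R/2)\le C$, uniformly in $m$.

*The contradiction.* The limit $\varphi$ therefore belongs to $H^s(B_{R/2})$. Since $|\hat\psi(\eta)|\le C|\eta|^s$, Plancherel's formula gives

$$\int_{B_{R/4}}|\Delta_h\varphi|^2=O(h^{2s-2\nu})\longrightarrow0 .$$

By (11), along $h=h_1$ this integral converges to $\int_{B_{R/4}}\operatorname{tr}\Sigma>0$. This proves Theorem 3. □

## Appendix D. Generic templates

We first check that the $(K+1)$-jets of an element of $\mathcal P$ can be prescribed at any two distinct points. Up to constants and a common positive factor, the kernels are monomials in the coordinates $t_i=e^{cp_i}$, for some $c>0$. They include all monomials of degree at most $2K+3$. Let $\lambda$ be an affine function of $t$ that vanishes at exactly one of the two points. The polynomials $\lambda^{K+2}Q$, with $\deg Q\le K+1$, have zero jet at that point and an arbitrary jet at the other. This proves the claim.

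We use the following dimension count. Let $F(P,\theta)$ be smooth on an open subset of $\mathcal P\times\mathcal M$, where $\mathcal M$ is a manifold. Suppose that $\partial_PF$ has rank greater than $\dim\mathcal M$ at every zero. The zero set is then covered by countably many submanifolds of dimension less than $\dim\mathcal P$, so its projection to $\mathcal P$ is null. We apply this with $I=I_b+P$.

**(G1).** Take $F=(\nabla I(p),\nabla^2I(p)v)$ with $|v|=1$. The rank is $2d$, and $(p,v)$ has $2d-1$ parameters. So for almost every $P$, all critical points are nondegenerate.

In each remaining case there are at most $d^2+2d=K-1$ parameters, and it suffices to show that the rank is at least $K$.

**(G2).** The parameters are $(p,S,v)$ with $v\ne0$. On the open set where $\nabla I(p)\ne0$, take $F=(v\cdot\nabla f_k(p))_{1\le k\le K}$. With $e=S\nabla I(p)\neq0$, induction shows that

$$v\cdot\nabla f_k=2\nabla^{k+1}I(e,\dots,e,v)+\text{terms involving derivatives of }I\text{ of order at most }k.$$

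This triangular form gives rank $K$.

**(G3).** The parameters are $(p,X)$ with $X\ne0$, and $F$ is the $K$-jet of $X\cdot\nabla I$ at $p$. Choose a linear form $\lambda$ with $\lambda(X)\not\equiv0$. The polynomials

$$X\cdot\nabla(\lambda^k)=k\lambda^{k-1}\lambda(X),\qquad 1\le k\le K,$$

are linearly independent and have degree at most $K$. So the rank is at least $K$.

**(G4).** The parameters are $(p,A)$ with $A\ne\mathrm{id}$, and $F$ is the $K$-jet of $I\circ A-I$ at $p$. If $Ap\ne p$, this jet can be prescribed freely.

If $Ap=p$, the rank $r$ is that of $Q\mapsto Q\circ A-Q$ on polynomials of degree at most $K$. Let $n\ge2K$ be the dimension of the space of polynomials of degree less than $K$. Its $A$-invariant elements form a subspace of dimension at least $n-r$. Choose a linear form $\lambda$ with $\lambda\circ A\ne\lambda$. For invariant $Q$, the image of $\lambda Q$ is $(\lambda\circ A-\lambda)Q$, which depends injectively on $Q$. Thus $r\ge n-r$, and $r\ge K$.

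This proves Proposition 1. □
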